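\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\Hk}{\mathcal{H}_k}

\title{A Short Proof of the Cumulative Regret Bound for Adjusted Expected Improvement in Noisy Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected improvement-cost (EIC) algorithm of Hu, Wang, Dai, Low and Ng maximizes the expected improvement (EI) over the points where EI is at least an evaluation cost. Their main theorem bounds its cumulative regret after $N$ noisy evaluations by $O(\sqrt N\gamma_N(\log N)^{1/2})$ with high probability, where $\gamma_N$ is the maximum information gain. We give a short proof of this theorem, under the same assumptions and with explicit constants. Two elementary estimates for a normal variable show that the regret of an evaluation is at most a fixed fraction of the regret of the preceding one, plus an error proportional to the posterior standard deviations. Summing this inequality proves the theorem. The only result used without proof is the standard confidence bound that the original proof also imports. A small change to the argument replaces $\log N$ by $\log(2+\gamma_N)$ and covers EI without the evaluation cost.
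\end{abstract}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process (GP) to past evaluations and letting an acquisition function choose the next one. A classical acquisition function is the \emph{expected improvement} (EI) of \citet{Mockus75} and \citet{JSW98}, the posterior expected amount by which a point exceeds the current best value.

EI was designed to find one good final point. When every evaluation counts, performance is measured by the \emph{cumulative regret}, and the losses that EI ignores become relevant. For this setting \citet{Hu25} introduced the \emph{expected improvement-cost} (EIC) algorithm, which considers a point only if its EI covers its expected loss spread over the remaining budget. They proved that its cumulative regret is $O(\sqrt N\gamma_N(\log N)^{1/2})$ with high probability.

Their proof splits the regret into two terms and bounds them separately with the help of seven lemmas. The upper confidence bound algorithm (GP-UCB), by contrast, is analyzed by summing a single inequality. This suggests a question: \emph{does the regret bound of EIC also follow from summing a single inequality?}

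We show that it does. \textbf{Firstly}, we prove that the regret $r_n$ of the $n$th evaluation satisfies
\[
r_{n+1}\le(1-p)\,r_n+\text{(posterior standard deviation terms)}
\]
for a constant $p>0$, outside the initial design and a bounded number of final iterations. The theorem follows at once. The key is to bound the EI of the selected point by its \emph{signed} improvement, where the usual bound has the positive part. One inequality then handles good and bad evaluations together. \textbf{Secondly}, as a by-product, the same recursion gives the bound $O(\sqrt N\gamma_N(\log(2+\gamma_N))^{1/2})$, with or without the evaluation cost.

Section~\ref{sec:background} fixes the notation and reviews earlier analyses, and Section~\ref{sec:eic} recalls the algorithm. The regret bounds are proved in Section~\ref{sec:regret}, followed by closing comments in Section~\ref{sec:conclusion}. Appendix~A proves the two elementary lemmas that we use.

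\section{Problem Statement and Background}\label{sec:background}

Write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$, so that $a=a^+-a^-$. Throughout, $Z$ is an auxiliary standard normal variable with density $\phi$ and distribution function $\Phi$. Expectations of expressions in $Z$ are taken over $Z$ alone, and $EW^\pm$ means $E[W^\pm]$. We need only the following facts:
\begin{equation}\label{normal}
EZ^+=EZ^-=\phi(0)<1,\qquad E(Z-t)^+\le E[Z\mathbf 1_{\{Z>t\}}]=\phi(t)\quad\text{for }t\ge0.
\end{equation}

An unknown function $f$ on $D=[0,1]^d$ has a maximizer $\bx^*$. At iteration $n$ an algorithm selects $\bx_n\in D$ and observes $y_n=f(\bx_n)+\epsilon_n$. With a budget of $N$ evaluations, its cumulative regret is
\[
R_N=\sum_{n=1}^N r_n,\qquad r_n=f(\bx^*)-f(\bx_n)\ge0.
\]

\subsection{Gaussian Processes}

Let $k$ be a positive semi-definite kernel on $D$. Put $K_n=(k(\bx_i,\bx_j))_{i,j\le n}$, $\bk_n(\bx)=(k(\bx_i,\bx))_{i\le n}$ and $Y_n=(y_i)_{i\le n}$. After $n$ observations, the algorithm uses the prior $\mathcal{GP}(0,\omega_n^2k)$ and independent normal noise of variance $\omega_n^2\lambda^2$ as its working model. The predictive distribution at $\bx$ is normal with mean $\mu_n(\bx)$ and standard deviation $\omega_n\sigma_n(\bx)$, where
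\begin{align*}
\mu_n(\bx)&=\bk_n(\bx)^T(K_n+\lambda^2I_n)^{-1}Y_n,\\
\sigma_n^2(\bx)&=k(\bx,\bx)-\bk_n(\bx)^T(K_n+\lambda^2I_n)^{-1}\bk_n(\bx),
\end{align*}
and $\sigma_0^2(\bx)=k(\bx,\bx)$. The \emph{maximum information gain} is the largest mutual information, under this model, between $n$ function values and their noisy observations:
\[
\gamma_n=\sup_{\bx_1,\dots,\bx_n\in D}\tfrac12\log\det(I_n+\lambda^{-2}K_n).
\]
It is nondecreasing in $n$; see \eqref{det} in the appendix.

\subsection{Expected Improvement}

Given an incumbent value $\xi_n$, the predictive distribution of $f(\bx)-\xi_n$ is that of
\[
W_n(\bx)=\mu_n(\bx)-\xi_n+\omega_n\sigma_n(\bx)Z.
\]
The EI acquisition function is $\alpha_n(\bx)=EW_n(\bx)^+$, and the EI algorithm selects a maximizer of $\alpha_n$ over $D$.

\subsection{Related Works}

Regret bounds in terms of $\gamma_N$ begin with the analysis of GP-UCB by \citet{Srinivas10}. \citet{CG17} obtained the rate $O(\sqrt N\gamma_N)$ for it, using the confidence bound quoted below as Lemma~\ref{lem:conf}.

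For the simple regret of noise-free EI, \citet[Lemma~8]{Bull11} bounded EI above and below in terms of the improvement $(f(\bx)-\xi_n)^+$. \citet[Section~3]{VP26} sharpened this comparison and derived from it a one-step contraction for the simple regret. Theirs is the closest precedent for our recursion. It uses the fact that, without noise, the improvement equals the decrease in the simple regret. It gives no control of the loss at a point that fails to improve, which the cumulative regret must count.

For the cumulative regret of noisy EI, \citet{WF14} used the global maximum of $\mu_n$ as the incumbent, and \citet{Nguyen17} studied the best noisy observation together with a stopping threshold. \citet{TGRV22} used the incumbent and scaling considered here, but measured regret at the recommended points instead of the evaluated ones. They bounded the sum of the positive improvements by telescoping along the subsequence of improving iterations, using the monotonicity of the posterior variance. We use that monotonicity for the same purpose of controlling the incumbent. \citet{Wang25} treat objectives drawn from a GP, and \citet{Wang26} treat noise-free EI with a nugget. Both also need a separate bound on a sum of positive improvements.

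The proof of \citet{Hu25} is the only one that we know for EIC. It combines the two-sided comparison and the subsequence argument with a lower bound on $\mu_n-\xi_n$ at points whose EI covers their cost. References to their lemmas follow the arXiv version.

\section{The Expected Improvement-Cost (EIC) Algorithm}\label{sec:eic}

The algorithm in this section is due to \citet{Hu25}.

\subsection{Initial Experiment Scheme}

EIC divides $D$ into $M^d$ equal cubes and evaluates their centres, where $M=O(N^{1/(2d)})$ is a positive integer. We use only that the number $n_0=M^d\le N$ of initial points satisfies
\begin{equation}\label{init}
n_0\ge1,\qquad n_0=O(\sqrt N).
\end{equation}

\subsection{Acquisition Function}

The incumbent is the largest posterior mean at an evaluated point,
\begin{equation}\label{incumbent}
\xi_n=\max_{1\le i\le n}\mu_n(\bx_i).
\end{equation}
For a confidence parameter $0<\delta<1$ and fixed constants $0<c_1\le c_2$, the scale satisfies
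\begin{equation}\label{scale}
c_1a_n\le\omega_n\le c_2a_n,\qquad a_n:=\sqrt{\gamma_n+1+\log(1/\delta)}.
\end{equation}

\subsection{Evaluation Cost and the EIC Algorithm}

For $n_0\le n<N$, the evaluation cost is
\[
L_n(\bx)=\frac{EW_n(\bx)^-}{N-n}.
\]
Call $\bx$ \emph{admissible} if $\alpha_n(\bx)\ge L_n(\bx)$. EIC selects an admissible point with the largest EI. If there is no admissible point, it re-evaluates a point attaining \eqref{incumbent}. As usual, the maximizers are assumed to exist and ties are broken measurably.

At a point attaining \eqref{incumbent}, $W_n$ is symmetric about zero, so that point is admissible. The second alternative therefore never occurs, and at every iteration
\begin{equation}\label{rule}
\bx_{n+1}\text{ is admissible and maximizes }\alpha_n\text{ among the admissible points.}
\end{equation}

\section{Regret Analysis of EIC}\label{sec:regret}

The analysis is frequentist: $f$ is a fixed function, and the GP serves only to define the algorithm.

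\subsection{Reproducing Kernel Hilbert Space}

The reproducing kernel Hilbert space $\Hk$ of $k$ contains the functions $k_\bx=k(\cdot,\bx)$, and $f(\bx)=\langle f,k_\bx\rangle_{\Hk}$ for every $f\in\Hk$. In particular $\|k_\bx\|_{\Hk}^2=k(\bx,\bx)$, and
\begin{equation}\label{sup}
|f(\bx)|\le\|f\|_{\Hk}\sqrt{k(\bx,\bx)}.
\end{equation}

\subsection{Regret Upper Bound of EIC}

\subsubsection{Regret Upper Bound}

We work under the assumptions of \citet{Hu25}.

\medskip\noindent
(A1) $f\in\Hk$, where $k$ is isotropic with $k_0:=k(\bx,\bx)\le1$.

\medskip\noindent
(A2) $\|f\|_{\Hk}\le B$ for some $B>0$.

\medskip\noindent
(A3) For some $R>0$, $E[e^{\theta\epsilon_n}\mid\bx_1,\dots,\bx_n,\epsilon_1,\dots,\epsilon_{n-1}]\le e^{\theta^2R^2/2}$ for all $n\ge1$ and $\theta\in\mathbb R$.

\medskip
If $k_0=0$, then $f\equiv0$ and there is no regret, so we suppose that $k_0>0$. Define
\begin{equation}\label{constants}
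C=\frac{B+\sqrt2R}{c_1},\qquad p=\Phi(-C-1),\qquad m=\frac{C+1}{p},
\end{equation}
none of which depends on $N$ or $\delta$. Put $\bar\omega=c_2a_N$, so that $\omega_n\le\bar\omega$ for $n\le N$.

\begin{thm}[\citealp{Hu25}, Theorem~1, with explicit constants]\label{thm:main}
Assume {\rm(A1)--(A3)}, and run EIC with \eqref{init}--\eqref{scale} and $\lambda^2=1+2/N$. With probability at least $1-\delta$,
\begin{equation}\label{bound}
R_N\le\frac1p\Big[2B(n_0+m)+\big(2C+1+\sqrt{2\log N}\big)\,\bar\omega\sqrt{8N\gamma_N}\Big].
\end{equation}
In particular, $R_N=O\big(\sqrt N\gamma_N(\log N)^{1/2}\big)$.
\end{thm}

\begin{remark}
\citet{Hu25} write the scale condition as $\omega_n=O(a_n)$, and their proof uses it in the two-sided sense \eqref{scale}. Some lower bound is necessary. Take $d=M=1$, no noise, the squared exponential kernel, $f=k(\cdot,0)$ and $\omega_n\equiv0$. By induction, $\mu_n$ is a positive multiple of $k(\cdot,1/2)$ and $1/2$ is the only admissible point, so the regret is linear in $N$.
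\end{remark}

\subsubsection{Proof of Theorem \ref{thm:main}}

We use three lemmas. The first two are the standard tools for GP-UCB and hold for every sampling rule. Lemma~\ref{lem:conf} is quoted, as it is in the original proof. Lemmas~\ref{lem:var} and~\ref{lem:normal} are proved in Appendix~A.

\begin{lem}[\citealp{CG17}, Theorem~2]\label{lem:conf}
Assume {\rm(A1)--(A3)}, let $\lambda^2=1+2/N$, and let each point be selected from the preceding observations. With probability at least $1-\delta$,
\[
|f(\bx)-\mu_n(\bx)|\le(B+\sqrt2R\,a_n)\,\sigma_n(\bx)\qquad\text{for all }\bx\in D\text{ and }1\le n<N.
\]
\end{lem}

The second lemma controls the posterior variances at the evaluated points. The bound on their sum goes back to \citet{Srinivas10}.

\begin{lem}\label{lem:var}
Suppose that $k(\bx,\bx)\le1$ on $D$ and $0<\lambda^2\le3$. For any $\bx_1,\dots,\bx_N\in D$, the numbers $v_n:=\sigma_{n-1}(\bx_n)$ satisfy $\sigma_n(\bx_n)\le v_n$ and $\sum_{n=1}^Nv_n^2\le8\gamma_N$.
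\end{lem}

The third lemma contains everything that we need about EI and the cost. Part (a) will be applied at the selected point and part (b) at $\bx^*$. Note that the bound in (a) contains $u$ itself, which may be negative.

\begin{lem}\label{lem:normal}
Let $W=u+sZ$ with $u\in\mathbb R$ and $s\ge0$. Let $t=\sqrt{2\log N}$, and let $C,p,m$ be as in \eqref{constants}.
\begin{itemize}
\item[\rm(a)] If $EW^-\le N\,EW^+$, then $EW^+\le u+(t+1)s$.
\item[\rm(b)] If $0\le g\le u+Cs$, then $EW^+\ge pg$ and $EW^-\le m\,EW^+$.
\end{itemize}
\end{lem}

The proof of (a) passes through a version of Lemma~2 of \citet{Hu25}, which we obtain from the density bound on EI used by \citet{WF14} and \citet{Nguyen17}. The first inequality in (b) is a version of the lower bound of \citet{Bull11}. We obtain it from an optimistic event of constant probability, as in analyses of Thompson sampling \citep{AG13}.

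\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma~\ref{lem:conf}. Since $a_n\ge1$ and $\omega_n\ge c_1a_n$, on this event
\begin{equation}\label{conf}
|f(\bx)-\mu_n(\bx)|\le C\omega_n\sigma_n(\bx)\qquad\text{for all }\bx\in D\text{ and }n_0\le n<N.
\end{equation}
Fix an integer $n$ with $n_0\le n\le N-m$, and put $g=f(\bx^*)-\xi_n$.

\medskip\noindent
\textbf{Bounding EI from above.} The point $\bx_{n+1}$ is admissible, so Lemma~\ref{lem:normal}(a) applies to $W_n(\bx_{n+1})$. Together with \eqref{conf}, it gives
\begin{equation}\label{upper}
\alpha_n(\bx_{n+1})\le\mu_n(\bx_{n+1})-\xi_n+(t+1)\omega_nv_{n+1}\le g-r_{n+1}+(C+1+t)\bar\omega v_{n+1}.
\end{equation}

\noindent
\textbf{Bounding EI from below.} We claim that
\begin{equation}\label{lower}
\alpha_n(\bx_{n+1})\ge pg.
\end{equation}
This is trivial if $g<0$. Otherwise Lemma~\ref{lem:normal}(b) applies to $W_n(\bx^*)$, by \eqref{conf}. It shows that $\alpha_n(\bx^*)\ge pg$ and, since $m\le N-n$, that $\bx^*$ is admissible. The claim follows from \eqref{rule}.

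\medskip\noindent
\textbf{Summing.} The incumbent satisfies $\xi_n\ge\mu_n(\bx_n)$, so \eqref{conf} and Lemma~\ref{lem:var} give $g\le r_n+C\bar\omega v_n$. Comparing \eqref{upper} with \eqref{lower} gives $r_{n+1}\le(1-p)g+(C+1+t)\bar\omega v_{n+1}$, and therefore
\begin{equation}\label{recursion}
r_{n+1}\le(1-p)\,r_n+C\bar\omega v_n+(C+1+t)\bar\omega v_{n+1}.
\end{equation}
Sum over $n_0\le n\le N-m$. The left-hand sides omit at most $n_0+m$ terms of $R_N$, each at most $2B$ by \eqref{sup}. As all $r_n$ and $v_n$ are nonnegative,
\[
R_N\le2B(n_0+m)+(1-p)R_N+(2C+1+t)\,\bar\omega\sum_{n=1}^Nv_n.
\]
The last sum is at most $\sqrt{8N\gamma_N}$ by Lemma~\ref{lem:var} and the Cauchy--Schwarz inequality, and rearranging proves \eqref{bound}. Finally, $\gamma_N\ge\gamma_1\ge\frac12\log(1+k_0/3)>0$. Hence $\bar\omega=O(\sqrt{\gamma_N})$ for fixed $\delta$, and the stated rate follows from \eqref{init}.
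\end{proof}

\begin{remark}
Several parts of the original proof are no longer needed. The sum $\sum_n(f(\bx_{n+1})-\xi_n)^+$ never appears, so neither does the subsequence argument that bounds it (their Lemma~4). The maximizer is admissible whenever we compare with it, which removes the separate estimate for an inadmissible maximizer and the resulting harmonic sum. The re-evaluation case is empty. The Mills ratio and calculus argument of their Lemma~2 and the two-sided comparison of their Lemma~3 give way to the few lines that prove Lemma~\ref{lem:normal}.
\end{remark}

\subsection{Regret Upper Bound With or Without the Evaluation Cost}

This subsection is not needed for Theorem~\ref{thm:main}. The cost helped only in proving \eqref{upper}. A comparison with the incumbent point can do the same job, at the price of a lower bound on the posterior variance. This device is taken from \citet{WF14} and also appears in \citet{Wang25,Wang26}. Inserting it into \eqref{recursion} and averaging the logarithms gives the following bound.

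\begin{thm}\label{thm:ei}
Under the hypotheses of Theorem~\ref{thm:main}, run either EIC or the EI algorithm with the same initial design, incumbent and scale. With probability at least $1-\delta$, the bound \eqref{bound} holds with $2\log N$ replaced by $\log(1+8\gamma_N/k_0)$. In particular, $R_N=O\big(\sqrt N\gamma_N(\log(2+\gamma_N))^{1/2}\big)$.
\end{thm}

\begin{proof}
Let $b$ attain the minimum in the formula \eqref{variational} for $\sigma_n^2(\bx)$. Since $k_0\le1\le\lambda^2$, the triangle and Cauchy--Schwarz inequalities give
\[
\sqrt{k_0}\le\Big\|k_\bx-\sum_{i=1}^nb_ik_{\bx_i}\Big\|_{\Hk}+\sum_{i=1}^n|b_i|\le\sqrt{n+1}\,\sigma_n(\bx).
\]
For both algorithms, the EI of $\bx_{n+1}$ is at least that of a point attaining \eqref{incumbent}. Hence
\begin{equation}\label{floor}
\alpha_n(\bx_{n+1})\ge\phi(0)\,\omega_n\sqrt{k_0/N}\qquad\text{for }n_0\le n<N.
\end{equation}
Put $t_n=\sqrt{\log(1+Nv_n^2/k_0)}$, and write $W=W_n(\bx_{n+1})=u+sZ$, where $s=\omega_nv_{n+1}$. If $u<-t_{n+1}s$, then \eqref{normal} gives
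\[
\alpha_n(\bx_{n+1})\le s\phi(t_{n+1})=\frac{\phi(0)\,\omega_nv_{n+1}}{\sqrt{1+Nv_{n+1}^2/k_0}}<\phi(0)\,\omega_n\sqrt{k_0/N},
\]
contrary to \eqref{floor}. So $u\ge-t_{n+1}s$, and $EW^+=u+EW^-\le u+(t_{n+1}+1)s$. On the event \eqref{conf}, this proves \eqref{upper} with $t_{n+1}$ in place of $t$. Inequality \eqref{lower} also holds for the EI algorithm, which always has $\alpha_n(\bx_{n+1})\ge\alpha_n(\bx^*)$.

Thus both algorithms satisfy \eqref{recursion} with $t_{n+1}$ in place of $t$. We sum as before, noting that by Lemma~\ref{lem:var} and the concavity of the logarithm,
\[
\Big(\sum_{n=1}^Nt_nv_n\Big)^2\le\sum_{n=1}^Nv_n^2\,\sum_{n=1}^Nt_n^2\le8\gamma_N\cdot N\log(1+8\gamma_N/k_0).\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The regret bound of EIC follows from one recursion for the instantaneous regret, obtained by bounding the EI of the selected point from both sides. The same recursion shows that the rate does not depend on the evaluation cost once the incumbent and the scale are chosen as in EIC.

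Our argument leaves two questions. One is whether the factor $(\log(2+\gamma_N))^{1/2}$ in Theorem~\ref{thm:ei} can be removed. The other is whether a finer, instance-dependent analysis can explain the advantage of EIC over EI that \citet{Hu25} observe in experiments.

\appendix
\section*{Appendix A. Proof of Supporting Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:var}]
Minimizing the quadratic $k(\bx,\bx)-2b^T\bk_n(\bx)+b^T(K_n+\lambda^2I_n)b$ shows that
\begin{equation}\label{variational}
\sigma_n^2(\bx)=\min_{b\in\mathbb R^n}\Big\{\Big\|k_\bx-\sum_{i=1}^nb_ik_{\bx_i}\Big\|_{\Hk}^2+\lambda^2\sum_{i=1}^nb_i^2\Big\}.
\end{equation}
Restricting to $b_n=0$ gives $\sigma_n\le\sigma_{n-1}$, and hence $\sigma_n(\bx_n)\le v_n\le1$. Next, the Schur complement of $K_{n-1}+\lambda^2I_{n-1}$ in $K_n+\lambda^2I_n$ is $\lambda^2+v_n^2$. By induction,
\begin{equation}\label{det}
\log\det(I_n+\lambda^{-2}K_n)=\sum_{i=1}^n\log(1+v_i^2/\lambda^2).
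\end{equation}
For $n=N$ the left side is at most $2\gamma_N$. Each term on the right is at least $v_i^2/(\lambda^2+v_i^2)\ge v_i^2/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
(a) Suppose that $u<-ts$. Then $W<s(Z-t)\le sZ$, so \eqref{normal} gives
\[
N\,EW^+\le Ns\phi(t)=s\phi(0)=E(sZ)^-<EW^-,
\]
where the last inequality is strict because $W^->(sZ)^-$ on $\{Z\le0\}$. This contradicts the hypothesis. Hence $u\ge-ts$, so that $W^-\le s(t+Z^-)$ and $EW^+=u+EW^-\le u+(t+1)s$.

(b) We have $W\ge g+s(Z-C)$. Thus $W\ge g+s$ on the event $\{Z\ge C+1\}$ of probability $p$, and $EW^+\ge p(g+s)\ge pg$. Since $g\ge0$, we also have $W^-\le s(C+Z^-)$. Therefore $EW^-\le(C+1)s=mps\le m\,EW^+$.
\end{proof}

\end{document}
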